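\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\title{Ordinal Carriers of Generalized Weighted Path Orders}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Equational logic and rewriting}
\keywords{termination, weighted path order, ordinal interpretation, analytical hierarchy}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\mathcal{V}\mathsf{ar}}
\newcommand{\spo}{\mathsf{spo}}
\newcommand{\gwpo}{\mathsf{gwpo}}
\newcommand{\CK}{\omega_1^{\mathrm{CK}}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}
\maketitle

\begin{abstract}
We ask how large an ordinal is needed as the carrier of a generalized
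weighted path order (GWPO) that orients a finite term rewrite system. The
infinite least carriers are exactly the infinite ordinals that are least
ordinal models of first-order sentences. They include the Church--Kleene
ordinal, and their supremum is $\delta^1_2$. Orientability on some ordinal
is $\Sigma^1_2$-complete for GWPOs, whereas it is in $\Pi^0_1$ for weighted
path orders. On the natural numbers it is $\Sigma^1_1$-complete for both
classes, and no single computable function bounds the derivational
complexities that GWPOs on this carrier allow.
\end{abstract}

\section{Introduction}

A weighted path order (WPO)~\cite{YKS15} is built from a precedence and a
weakly monotone algebra that is \emph{simple}: no function returns less than
one of its arguments. Saito and Hirokawa~\cite{SH23} represented WPOs as
monotonic semantic path orders~\cite{BFR00} and saw that simplicity can then
be dropped. The outcome is the \emph{generalized weighted path order}
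(GWPO).\footnote{The later article~\cite{SH26} gives this name to a wider
class, parameterized by orders on terms. We always mean the algebra-based
orders of~\cite{SH23}.} Their termination proofs use the carrier $\bN$.
Larger ordinals are the obvious next choice, and they have been used
successfully in automated proofs~\cite{WZM13}.

For WPOs this choice is tame. By Kruskal's theorem, a finitely generated
simple monotone algebra on a linear order is automatically well-founded, and
a computable ordinal always suffices (\cref{prop:wpo}). For GWPOs the
argument fails, and the carrier itself has to supply well-foundedness; a
footnote of~\cite{SH23} shows what goes wrong on $\mathbb{Z}$. So which
ordinals do GWPOs need, and how hard is it to tell whether one exists?

We answer both questions for finite term rewrite systems (TRSs), allowing
arbitrary weakly monotone interpretations. An infinite ordinal is the least
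carrier for some TRS if and only if it is the least ordinal on which some
first-order sentence has a model. For instance, one TRS needs exactly the
first non-computable ordinal $\CK$, although its dependency graph has no
arcs. The orientability problems are classified as follows.
\begin{center}
\begin{tabular}{lll}
 & carrier $\bN$ & some ordinal carrier \\ \hline
WPO & $\Sigma^1_1$-complete & in $\Pi^0_1$ \\
GWPO & $\Sigma^1_1$-complete & $\Sigma^1_2$-complete
\end{tabular}
\end{center}
The proof also shows that $\omega$-termination, that is, compatibility with
a strictly monotone algebra on $\bN$, is $\Sigma^1_1$-complete. Finally,
every computable function is a lower bound on the derivation lengths of some
TRS that a GWPO on $\bN$ orients.

Ordinal carriers have been studied for strictly monotone algebras under the
name of total termination~\cite{FZ96}. Such algebras are always simple. The
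closest work is by Endrullis, Ferreira, and van Raamsdonk~\cite{EFR26}, who
force an uncountable carrier with uncountably many rules. Undecidability is
known for $\omega$-termination and total termination~\cite{GMOZ02}, and for
linear interpretations~\cite{MMT24}. Termination itself is only
$\Pi^0_2$-complete~\cite{EGZ09}. Analytical completeness results are known
for dependency pair problems~\cite{EGZ09} and infinitary
normalization~\cite{E10}, but we know of none for orientability by a class
of reduction orders.

After fixing definitions in \cref{sec:gwpo}, we translate clauses into
rewrite rules (\cref{sec:clauses}) and sentences into clauses
(\cref{sec:sentences}). \Cref{sec:carriers} derives the results on carriers
and orientability, and \cref{sec:lengths} treats derivation lengths. Open
questions are collected in \cref{sec:future}.

\section{Generalized Weighted Path Orders on Ordinals}
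\label{sec:gwpo}

All signatures and TRSs are finite. An ordinal is identified with the set of
smaller ordinals, so $\omega = \bN$. The bracket $[E]$ is $1$ if the
statement $E$ holds and $0$ otherwise.

An \emph{algebra on} an ordinal $\alpha > 0$ interprets each function symbol
$f$ by a function $f_\cA$ on $\alpha$. It is \emph{weakly} (\emph{strictly})
\emph{monotone} if every $f_\cA$ is weakly (strictly) increasing in each
argument, and \emph{simple} if always $f_\cA(a_1,\dots,a_n) \geqslant a_i$.
The relations $s >_\cA t$ and $s \geqslant_\cA t$ mean that the inequality
holds between the values of $s$ and $t$ under every assignment. Each $f$ in
the signature $\cF$ has a fresh copy $f^\sharp \in \cF^\sharp$, and
$t^\sharp$ results from $t$ by marking its root. A \emph{precedence}
$\succsim$ is a quasi-order on $\cF$, with strict part $\succ$.

\begin{definition}[\textnormal{\cite{SH23}}]
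\label{def:gwpo}
Fix a weakly monotone $(\cF \cup \cF^\sharp)$-algebra $\cA$ on $\alpha$ and
a precedence. For terms $s$ and $t$ with roots $f$ and $g$ put
\begin{align*}
s \sqsupseteq t &\iff s^\sharp >_\cA t^\sharp \text{ or }
  (s^\sharp \geqslant_\cA t^\sharp \text{ and } f \succsim g), \\
s \sqsupset t &\iff s^\sharp >_\cA t^\sharp \text{ or }
  (s^\sharp \geqslant_\cA t^\sharp \text{ and } f \succ g).
\end{align*}
For $s = f(s_1,\dots,s_m)$ the relation $s >_\spo t$ is given inductively by
two cases:
\begin{enumerate}
\item some $s_i$ satisfies $s_i = t$ or $s_i >_\spo t$;
\item $t = g(t_1,\dots,t_n)$, every $t_j$ satisfies $s >_\spo t_j$, and either
(a)~$s \sqsupset t$, or (b)~$s \sqsupseteq t$ and
$(s_1,\dots,s_m) >_\spo^{\m{lex}} (t_1,\dots,t_n)$.
\end{enumerate}
The intersection $>_\gwpo$ of $\geqslant_\cA$ and $>_\spo$ is called a
\emph{GWPO on $\alpha$}.
\end{definition}

GWPOs are reduction orders. If $\cA$ is simple and $f^\sharp_\cA = f_\cA$
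for all $f$, then $>_\gwpo$ is the WPO induced by $\cA$ and the
precedence~\cite{SH23}. By its definition, a WPO contains $>_\cA$.

\begin{definition}
A TRS $\cR$ is \emph{$\alpha$-orientable} if $\cR \subseteq {>_\gwpo}$ for
some GWPO on $\alpha$. The smallest such $\alpha$, if there is one, is the
\emph{least carrier} of $\cR$.
\end{definition}

\begin{lemma}
\label{lem:basic}
If $s >_\spo t$ then $\Var(t) \subseteq \Var(s)$. Conversely, $s >_\spo t$
holds if $s$ is not a variable, $\Var(t) \subseteq \Var(s)$, and
$s \sqsupset u$ for all non-variable subterms $u$ of $t$.
\end{lemma}
\begin{proof}
The first claim follows by induction on the definition. The second follows
by induction on $t$, using case~1 repeatedly for variables and case~2a
otherwise.
\end{proof}

A rule $f(v,w,s_1,\dots,s_n) \to f(w,v,t_1,\dots,t_n)$ is called
\emph{swapping} if $v$ and $w$ are distinct variables and $w$ occurs in no
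$s_i$ or $t_i$. The swap disables the syntactic part of the order, and what
remains is a disjunction. Rules are used as disjunctions in a similar way
in~\cite[Lemma~11]{EFR26}.

\begin{lemma}
\label{lem:swap}
If a GWPO on an ordinal orients a swapping rule, then under every assignment
there is an $i$ such that $s_i$ has a greater value than $t_i$.
\end{lemma}
\begin{proof}
Let $\ell \to r$ be the rule. No argument of $\ell$ contains both $v$ and
$w$, so \cref{lem:basic} excludes case~1. Case~2b would need $v >_\spo w$.
Hence $\ell \sqsupset r$, and as the roots agree,
$\ell^\sharp >_\cA r^\sharp$. Given an assignment, reset $w$ to the value of
$v$. This affects no $s_i$ or $t_i$. If the claim failed, totality and weak
monotonicity would make the value of $\ell^\sharp$ at most that of
$r^\sharp$.
\end{proof}

\begin{example}
\label{ex:succ}
The following TRS has the least carrier $\omega + 1$.
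\begin{align*}
\m{e}(\m{s}(z),x) &\to \m{p}(\m{e}(z,\m{s}(x))) &
\m{h}(\m{s}(z),x) &\to \m{h}(z,\m{s}(x)) \\
\m{e}(z,x) &\to x &
\m{f}(v,w,\m{s}(\m{0})) &\to \m{f}(w,v,\m{e}(v,\m{0})) \\
\m{p}(\m{s}(x)) &\to x &
\m{g}(v,w,\m{h}(\m{0},\m{a})) &\to \m{g}(w,v,\m{h}(v,\m{0}))
\end{align*}
Take an orienting GWPO and let $\num{n}$ be the value of $\m{s}^n(\m{0})$.
All rules decrease weakly in $\cA$, so \cref{lem:swap} yields
\[
\m{p}_\cA^n(\num{n+1}) \geqslant \num{1} > \m{e}_\cA(\num{n},\num{0})
\geqslant \m{p}_\cA^n(\num{n})
\quad\text{and}\quad
\m{h}_\cA(\num{0},\m{a}_\cA) > \m{h}_\cA(\num{n},\num{0})
\geqslant \m{h}_\cA(\num{0},\num{n}).
\]
Thus $\num{0} < \num{1} < \dots < \m{a}_\cA$, and the carrier exceeds
$\omega$. On $\omega+1$, interpret $\m{0}$, $\m{s}$, $\m{p}$ as zero,
successor, and truncated predecessor, with
$\m{s}_\cA(\omega) = \m{p}_\cA(\omega) = \omega$. Put $\m{a}_\cA = \omega$,
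$\m{e}_\cA(z,x) = x$, $\m{h}_\cA(z,x) = [x = \omega]$, and
$\m{f}^\sharp_\cA(v,w,x) = \m{g}^\sharp_\cA(v,w,x) = x$. All other symbols
are interpreted as $0$. With $\m{e},\m{h} \succ \m{p},\m{s}$ every rule is
oriented.
\end{example}

\section{Simulating Clauses by Rules}
\label{sec:clauses}

Fix finitely many function and predicate symbols. A \emph{literal} has one
of the forms $P(\bar t)$, $\neg P(\bar t)$, and $t > t'$. Those of the
second form are \emph{negative}. There is no equality, and inequalities
cannot be negated. A \emph{clause} is a disjunction of literals in which at
least one predicate symbol other than $>$ occurs. Its \emph{argument list}
is the concatenation of the argument lists of its literals.

An \emph{$\alpha$-model} of a finite clause set $\cS$ consists of a weakly
monotone algebra on $\alpha$ and a relation for each predicate symbol, such
that all clauses hold under all assignments. Here $>$ is the order of
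$\alpha$. The relations are not subject to any monotonicity condition.

\begin{definition}
For every predicate symbol $P$ take fresh function symbols $P^+$ and $P^-$.
A literal $L$ determines two terms $L^+$ and $L^-$:
\[
\begin{array}{c|ccc}
L & P(\bar t) & \neg P(\bar t) & t > t' \\ \hline
L^+ & P^+(\bar t) & P^-(\bar t) & t \\
L^- & P^-(\bar t) & P^+(\bar t) & t'
\end{array}
\]
For each clause $C = L_1 \lor \dots \lor L_k$ of $\cS$, with argument list
$\bar t$, the TRS $\cR(\cS)$ has the rule
\[
\m{c}_C(v,w,\bar t,L_1^+,\dots,L_k^+) \to
\m{c}_C(w,v,\bar t,L_1^-,\dots,L_k^-)
\]
where the symbol $\m{c}_C$ and the variables $v,w$ are fresh.
\end{definition}

\begin{example}
The clause $\neg N(x) \lor N(\m{s}(x))$ becomes
\[
\m{c}(v,w,x,\m{s}(x),N^-(x),N^+(\m{s}(x))) \to
\m{c}(w,v,x,\m{s}(x),N^+(x),N^-(\m{s}(x))).
\]
\end{example}

\begin{lemma}
\label{lem:sn}
The dependency graph of $\cR(\cS)$ has no arcs. Hence $\cR(\cS)$ terminates.
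\end{lemma}
\begin{proof}
Defined symbols occur only at roots, so each rule gives one dependency pair,
and distinct pairs have distinct roots. A pair cannot follow itself: at some
argument position one side has the root $P^+$ and the other has $P^-$, and
rewriting cannot change these roots. Termination follows by~\cite{AG00}.
\end{proof}

\begin{lemma}
\label{lem:sound}
If $\cR(\cS)$ is $\alpha$-orientable then $\cS$ has an $\alpha$-model.
\end{lemma}
\begin{proof}
Keep the algebra, and let $P(\bar a)$ hold if
$P^+_\cA(\bar a) > P^-_\cA(\bar a)$. A literal $L$ is then true whenever
$L^+$ has a greater value than $L^-$. By \cref{lem:swap}, every clause has
such a literal under every assignment.
\end{proof}

For the converse, call an $\alpha$-model \emph{guarded} if two conditions
hold. First, the relations contain only tuples of natural numbers. Second,
whenever an assignment gives an infinite value to a term in the argument
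list of a clause, it also gives an infinite value to an argument of a
negative literal of that clause.

\begin{lemma}
\label{lem:complete}
Let $\alpha = \omega$ or $\alpha \geqslant \omega+2$. If $\cS$ has a guarded
$\alpha$-model then $\cR(\cS)$ is $\alpha$-orientable.
\end{lemma}
\begin{proof}
Let $\norm{\bar a}$ be the sum of the entries of $\bar a$ if all are finite,
and $\omega$ otherwise. Suppose that $\chi(\bar a,\bar z) \in \{0,1\}$ is
weakly monotone in $\bar z$ and is the same for all $\bar a$ with
$\norm{\bar a} = \omega$. Then $\norm{\bar a} + \chi(\bar a,\bar z)$ is
weakly monotone, because raising an entry of a tuple of natural numbers
raises $\norm{\bar a}$ by at least $1$. Its values lie in $\alpha$ by the
assumption on $\alpha$. All non-constant functions defined below have this
form.

We extend the algebra of the model. First put
\[
P^+_\cA(\bar a) = \norm{\bar a} + [P(\bar a)], \qquad
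P^-_\cA(\bar a) = \norm{\bar a} + [\neg P(\bar a)].
\]
Now a literal $L$ is true exactly when $L^+$ has a greater value than $L^-$.
Consider a clause $C = L_1 \lor \dots \lor L_k$. Any tuple $\bar a$ of values
for the positions of its argument list determines a value
$\lambda_j(\bar a)$ of $L_j^+$. Define
\[
\chi_C(\bar a,\bar z) =
\begin{cases}
[\,z_j \geqslant \lambda_j(\bar a) \text{ for all } j\,]
  & \text{if } \norm{\bar a} < \omega, \\
[\,z_j > \omega \text{ for some } j \text{ with } L_j \text{ negative}\,]
  & \text{if } \norm{\bar a} = \omega.
\end{cases}
\]
Interpret $\m{c}_C^\sharp(v,w,\bar a,\bar z)$ as
$\norm{\bar a} + \chi_C(\bar a,\bar z)$. The symbols $\m{c}_C$ and all
remaining marked symbols are interpreted as $0$.

Let $\ell \to r$ be the rule of $C$. Fix an assignment, and let $\bar a$ be
the value of the argument list. We claim that $\chi_C$ is $1$ in
$\ell^\sharp$ and $0$ in $r^\sharp$. If $\norm{\bar a} < \omega$, the former
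holds by definition and the latter holds because some $L_j$ is true. If
$\norm{\bar a} = \omega$, guardedness gives a negative $L_j$ for which
$L_j^+$ has the value $\omega+1$, while $L_i^-$ has value at most $\omega$
for every negative $L_i$. This proves the claim.

Therefore $\ell^\sharp >_\cA r^\sharp$. In particular $\ell^\sharp$ is
always positive, so $\ell \sqsupset u$ for every non-variable subterm $u$
of $r$. \Cref{lem:basic} gives $\ell >_\spo r$ for any precedence, and
$\ell \geqslant_\cA r$ is trivial.
\end{proof}

On $\bN$ the same idea works with strictly monotone functions.

\begin{lemma}
\label{lem:strict}
If $\cS$ has an $\omega$-model with a strictly monotone algebra, then
$\cR(\cS) \subseteq {>_\cA}$ for a strictly monotone algebra $\cA$ on $\bN$.
\end{lemma}
\begin{proof}
Put $P^+_\cA(\bar a) = 2\norm{\bar a} + [P(\bar a)]$ and
$P^-_\cA(\bar a) = 2\norm{\bar a} + [\neg P(\bar a)]$, and define $\chi_C$
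from these functions as before. For a clause $C$ with $k$ literals, and
with $n = \norm{\bar a}$, interpret $\m{c}_C(v,w,\bar a,\bar z)$ as
\[
v + w + (k+2)n^2 + \norm{\bar z} + (k+1)(2n+1)\,\chi_C(\bar a,\bar z).
\]
Raising an entry of $\bar a$ adds at least $(k+2)(2n+1)$ to the third
summand, so the function is strictly monotone. On the two sides of the rule
the first three summands have the same total. The last two contribute at
least $(k+1)(2n+1)$ on the left. They contribute at most $k(2n+1)$ on the
right, where $\chi_C$ vanishes and each $L_j^-$ has value at most $2n+1$.
\end{proof}

\section{Simulating Sentences by Clauses}
\label{sec:sentences}

A \emph{sentence} is a first-order sentence with equality whose vocabulary
contains a binary predicate $\lhd$. We may take the vocabulary to be
relational, as functions can be replaced by their graphs. A sentence
$\varphi$ \emph{has a model on} an ordinal $\beta > 0$ if it has a model
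with universe $\beta$ in which $\lhd$ is the order $<$. The other predicates
can be interpreted freely. The smallest such $\beta$ is called the
\emph{least model} of $\varphi$.

We first remove equality. Let $x \approx y$ abbreviate
$\neg(x \lhd y) \land \neg(y \lhd x)$. The sentence $\varphi^*$ results from
$\varphi$ by replacing $=$ with $\approx$ and adding that $\lhd$ is a strict
order and that $\approx$ is a congruence for all predicates. The quotient of
any model of $\varphi^*$ by $\approx$ is a model of $\varphi$ that is
linearly ordered by $\lhd$. Conversely, pulling such a model back along a
surjection gives a model of $\varphi^*$. We write $\varphi^*$ in the form
\[
\forall x_1 \exists y_1 \cdots \forall x_k \exists y_k\, \theta
\]
with $\theta$ quantifier-free and in conjunctive normal form.

The clauses below describe a model of $\varphi^*$ on the numerals
$\m{s}^n(\m{0})$, together with an embedding of $\lhd$ into the carrier. The
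embedding cannot be a function symbol, since it need not be monotone in $n$.
Instead, it is traced by a walk through the carrier that moves up by $\m{u}$
and down by $\m{p}$. The atom $G(\m{cmp}(x,\xi))$ is meant to say that the
walk is at $\xi$ at time $x$.

\begin{definition}
\label{def:clauses}
The set $\cS_\varphi$ consists of the following clauses, written as
implications. \emph{Each clause has the additional premise $N(z)$ for every
variable $z$ in it other than $\xi$ and $\xi'$.} The index $i$ ranges over
$1,\dots,k$, the list $\bar z$ is $x_1,y_1,\dots,x_{i-1},y_{i-1}$, and $D$
ranges over the conjuncts of $\theta$.
\begin{gather}
N(\m{0}) \qquad N(\m{s}(x)) \qquad N(\m{g}_i(\bar z,x))
\label{c:dom} \\[1ex]
Q_0 \qquad Q_k(x_1,y_1,\dots,x_k,y_k) \Rightarrow D
\label{c:matrix} \\[1ex]
\begin{gathered}
Q_{i-1}(\bar z) \Rightarrow W_i(\bar z,x,\m{0}) \qquad
W_i(\bar z,x,y) \Rightarrow \m{g}_i(\bar z,x) > y \\
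W_i(\bar z,x,y) \Rightarrow Q_i(\bar z,x,y) \lor W_i(\bar z,x,\m{s}(y))
\end{gathered}
\label{c:search} \\[1ex]
N(\m{d}(x)) \qquad \m{s}(\m{s}(\m{d}(x))) > x \qquad
\m{s}(\m{0}) > x \lor x > \m{d}(x)
\label{c:bound} \\[1ex]
\begin{gathered}
G(\m{cmp}(\m{0},\m{0})) \\
G(\m{cmp}(x,\xi)) \Rightarrow
G(\m{cmp}(\m{s}(x),\m{u}(\xi))) \lor G(\m{cmp}(\m{s}(x),\m{p}(x,\xi)))
\end{gathered}
\label{c:walk} \\[1ex]
G(\m{cmp}(x,\xi)) \land G(\m{cmp}(x',\xi')) \land x \lhd x'
\Rightarrow \m{cmp}(x,\xi') > \m{cmp}(x,\xi)
\label{c:embed}
\end{gather}
\end{definition}

\begin{lemma}
\label{lem:extract}
If $\cS_\varphi$ has an $\alpha$-model then $\varphi$ has a model on some
$\beta \leqslant \alpha$.
\end{lemma}
\begin{proof}
We drop the subscript $\cA$ and write $\num{n}$ for the value of
$\m{s}^n(\m{0})$. By~\eqref{c:dom}, every $\num{n}$ is in $N$.

\emph{Step 1: every $a \in N$ satisfies $a \leqslant \num{n}$ for some $n$.}
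We use induction on the ordinal $a$. If $a < \num{1}$ we are done. Otherwise
\eqref{c:bound} gives $\m{d}(a) < a$ and $\m{d}(a) \in N$. So
$\m{d}(a) \leqslant \num{n}$ for some $n$, and
$a < \m{s}(\m{s}(\m{d}(a))) \leqslant \num{n+2}$.

\emph{Step 2: a model of $\varphi^*$.}
Let $\cM$ be the structure on $\bN$ obtained by pulling back all predicates
along $n \mapsto \num{n}$. Suppose that $Q_{i-1}(\bar z)$ holds in $\cM$, and
let $x \in \bN$. If $Q_i(\bar z,x,y)$ failed in $\cM$ for all $y$, then by
\eqref{c:search} $W_i(\bar z,x,y)$ would hold for all $y$. The corresponding
value of $\m{g}_i$ would then exceed every $\num{y}$. As this value is in $N$,
that contradicts Step~1. Hence $\cM$ satisfies
$Q_{i-1}(\bar z) \Rightarrow \forall x \exists y\, Q_i(\bar z,x,y)$ for each
$i$. Together with \eqref{c:matrix} this gives $\cM \models \varphi^*$.

\emph{Step 3: the embedding.}
By \eqref{c:walk} and induction, for each $n$ there is $b_n < \alpha$ with
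$G(\m{cmp}(\num{n},b_n))$. If $m \lhd n$ in $\cM$, then \eqref{c:embed} gives
$\m{cmp}(\num{m},b_n) > \m{cmp}(\num{m},b_m)$. Totality and weak monotonicity
force $b_n > b_m$. Choosing one representative from each class, we embed the
linear order of $\cM/{\approx}$ into $\alpha$. So this model of $\varphi$ is
well-ordered, of type at most $\alpha$.
\end{proof}

The converse rests on the next lemma, which says that two weakly monotone
functions suffice to walk through any countable ordinal. This is where
non-simple functions are indispensable.

\begin{lemma}
\label{lem:walk}
Let $\alpha$ be infinite and let $0 < \beta \leqslant \alpha$ be countable.
There are weakly monotone functions $u \colon \alpha \to \alpha$ and
$p \colon \alpha^2 \to \alpha$ and a surjection $\pi \colon \bN \to \beta$
such that $\pi(0) = 0$ and $\pi(n+1) \in \{u(\pi(n)),\, p(n,\pi(n))\}$ for
all $n$.
\end{lemma}
\begin{proof}
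Enumerate $\beta$ as $\gamma_0,\gamma_1,\dots$, with repetitions allowed, and
put $r_j = \max\{\gamma_0,\dots,\gamma_j\}$. Let $u(\xi)$ be the least $r_j$
with $r_j > \xi$, or $\xi$ if there is none. This function is weakly monotone
and maps $\beta$ into $\beta$. If $\xi < \gamma_j$ then
$\xi < u(\xi) \in \{r_0,\dots,r_j\}$. So finitely many applications of $u$
lead from $\xi$ to a value at least $\gamma_j$.

We define $\pi(n)$ together with the index $j_n$ of the current target,
starting from $\pi(0) = j_0 = 0$:
\begin{align*}
p(n,\xi) &= \max(\{0\} \cup
  \{\gamma_i \mid i \leqslant j_n \text{ and } \gamma_i < \xi\}), \\
\pi(n+1) &=
\begin{cases}
p(n,\pi(n)) & \text{if } \pi(n) > \gamma_{j_n}, \\
u(\pi(n)) & \text{otherwise,}
\end{cases} \\
j_{n+1} &= j_n + [\pi(n) = \gamma_{j_n}].
\end{align*}
For infinite $x$ put $p(x,\xi) = \xi$. Since $j_n$ never decreases and
$p(n,\xi) \leqslant \xi$, the function $p$ is weakly monotone. While the
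target is $\gamma_j$, the walk rises until it is at least $\gamma_j$. As long
as it is above $\gamma_j$, it descends strictly and does not pass below
$\gamma_j$. Hence every target is reached, and $\pi$ is onto $\beta$.
\end{proof}

\begin{lemma}
\label{lem:build}
If $\alpha$ is infinite and $\varphi$ has a model on some
$\beta \leqslant \alpha$, then $\cS_\varphi$ has a guarded $\alpha$-model.
\end{lemma}
\begin{proof}
Passing to a countable elementary substructure does not increase the order
type, so we may assume that $\beta$ is countable. Take $u$, $p$, and $\pi$
from \cref{lem:walk}. Pulling back along $\pi$ gives a model $\cM$ of
$\varphi^*$ on $\bN$, which interprets the predicates of $\varphi$. The other
predicates are the following relations on $\bN$.
\begin{itemize}
\item $N$ is $\bN$, and $G$ is the set of odd numbers.
\item $Q_i$ is defined in $\cM$ by
$\forall x_{i+1} \exists y_{i+1} \cdots \forall x_k \exists y_k\, \theta$.
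\item $W_i(\bar z,x,y)$ holds if $Q_{i-1}(\bar z)$ holds and
$Q_i(\bar z,x,y')$ fails for all $y' < y$.
\end{itemize}
Interpret $\m{u}$ and $\m{p}$ by $u$ and $p$. On $\bN$, let $\m{0}$, $\m{s}$,
and $\m{d}$ be zero, successor, and truncated predecessor. Let
$\mu_i(\bar b)$ be the least $y$ with $Q_i(\bar b,y)$, or $0$ if there is
none. For natural numbers $\bar a$ and $n$, and for $\xi < \alpha$, put
\begin{align*}
\m{g}_i(\bar a) &= 1 + \norm{\bar a} +
  \max\{\mu_i(\bar b) \mid \bar b \leqslant \bar a \text{ componentwise}\}, \\
\m{cmp}(n,\xi) &= 2n + [\xi \geqslant \pi(n)] + [\xi > \pi(n)].
\end{align*}
In the remaining cases, which occur only if $\alpha > \omega$, the functions
$\m{s}$, $\m{d}$, $\m{g}_i$, and $\m{cmp}$ take the value $\omega$. All
functions are weakly monotone.

Consider a clause and an assignment. If a variable $z$ of the clause other
than $\xi,\xi'$ is infinite, then the literal $\neg N(z)$ is true and has an
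infinite argument. Otherwise the whole argument list is finite, because $\xi$
and $\xi'$ occur only within second arguments of $\m{cmp}$. This establishes
guardedness, and it remains to check the clauses in the second case.

Clauses \eqref{c:dom}, \eqref{c:matrix}, and \eqref{c:bound} are immediate.
For \eqref{c:search}, note that $W_i(\bar z,x,y)$ implies that a witness for
$Q_i(\bar z,x,\cdot)$ exists and that $y \leqslant \mu_i(\bar z,x)$. Next,
$G(\m{cmp}(n,\xi))$ is equivalent to $\xi = \pi(n)$, so \eqref{c:walk}
follows from \cref{lem:walk}. Finally, the premises of \eqref{c:embed} say
that $\xi = \pi(x) < \pi(x') = \xi'$, and its conclusion becomes
$2x+2 > 2x+1$.
\end{proof}

\begin{theorem}
\label{thm:main}
From a sentence $\varphi$ one can compute a terminating TRS $\cR_\varphi$,
whose dependency graph has no arcs, with the following properties.
\begin{enumerate}
\item If $\cR_\varphi$ is $\alpha$-orientable then $\varphi$ has a model on
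some $\beta \leqslant \alpha$.
\item The converse holds for every infinite $\alpha \neq \omega+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\cR_\varphi = \cR(\cS_\varphi)$, to which \cref{lem:sn} applies. The
first property follows from \cref{lem:sound,lem:extract}, and the second from
\cref{lem:complete,lem:build}.
\end{proof}

\section{Least Carriers and Orientability}
\label{sec:carriers}

The translation in the opposite direction is routine.

\begin{lemma}
\label{lem:define}
From a TRS $\cR$ one can compute a sentence $\varphi_\cR$ that has a model on
$\alpha$ if and only if $\cR$ is $\alpha$-orientable.
\end{lemma}
\begin{proof}
For a fixed precedence, unfolding \cref{def:gwpo} turns
$\cR \subseteq {>_\gwpo}$ into a finite positive Boolean combination of
conditions $s >_\cA t$ and $s \geqslant_\cA t$. These conditions and weak
monotonicity are universal sentences over
$\cF \cup \cF^\sharp \cup \{\lhd\}$. Take the disjunction over the finitely
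many precedences.
\end{proof}

\begin{theorem}
\label{thm:carriers}
An infinite ordinal is the least carrier of a TRS if and only if it is the
least model of a sentence.
\end{theorem}
\begin{proof}
The least carrier of $\cR$ is the least model of $\varphi_\cR$. If the least
model of $\varphi$ is infinite and not $\omega+1$, then it is the least
carrier of $\cR_\varphi$ by \cref{thm:main}. The ordinal $\omega+1$ is covered
by \cref{ex:succ}.
\end{proof}

To see what this means, we use four classical facts;
see~\cite[Chapter~16]{R67}. All classes are lightface, and $X,Y$ range over
subsets of $\bN$.
\begin{description}
\item[(F1)] Every $\Sigma^1_1$ set has the form
$\{n \mid \exists X\, \psi(n,X)\}$ with $\psi$ arithmetical.
\item[(F2)] Every $\Sigma^1_2$ predicate of $n$ and $Y$ has the form
``$L_{n,X,Y}$ is a well-order for some $X$'', where $L_{n,X,Y}$ is a linear
order on a subset of $\bN$ that is uniformly computable from $n$, $X$,
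and~$Y$. Unused parameters are omitted.
\item[(F3)] Every non-empty $\Pi^1_1$ class of sets has a $\Delta^1_2$ member.
\item[(F4)] If $\psi$ is arithmetical, then the set of all $n$ such that
$\psi(n,X)$ holds for some hyperarithmetical $X$ is $\Pi^1_1$.
\end{description}
The ordinals $\CK$ and $\delta^1_2$ are the suprema of the order types of the
computable and the $\Delta^1_2$ well-orders on $\bN$, respectively. Neither
supremum is attained.

We also use a standard way to obtain arithmetic inside an ordinal. Let $\nu$
be the sentence stating that a predicate $I$ is a non-empty initial segment
without a maximum, that every element of $I$ but the least has an immediate
predecessor, and that two operations on $I$ obey the recursion equations of
addition and multiplication. It has a model on precisely the infinite
ordinals, and in each of them $I$ is $\bN$ with its usual arithmetic. In
conjunction with $\nu$, a sentence can therefore express any arithmetical
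property of additional predicates on $\bN$. With one more predicate for the
graph of an embedding, it can say that an arithmetically defined linear order
\emph{embeds} into the universe.

\begin{corollary}
\label{cor:ordinals}
Every infinite computable ordinal is the least carrier of a TRS, and so is
$\CK$. All least carriers are below $\delta^1_2$, and their supremum is
$\delta^1_2$.
\end{corollary}
\begin{proof}
We apply \cref{thm:carriers}. If $L$ is a computable well-order of infinite
type $\gamma$, then ``$\nu$, and $L$ embeds'' has the least model $\gamma$.

For $\CK$, take ternary predicates $D$ and $E$, and add the following to $\nu$:
for every program $e$ that computes a linear order on $\bN$, either
$D(e,\cdot,\cdot)$ is the graph of an infinite descending sequence in that
order, or $E(e,\cdot,\cdot)$ embeds the order into the universe. This sentence
has a model on $\beta$ exactly when $\beta$ is at least every computable
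ordinal.

If $\varphi$ has an infinite least model, then by the L\"owenheim--Skolem
theorem its well-ordered models with universe $\bN$ form a non-empty
$\Pi^1_1$ class. By (F3) the least model is below $\delta^1_2$. Conversely,
let $Z$ code a $\Delta^1_2$ well-order on $\bN$ of type $\gamma$. The
predicate $\forall n\,(n \in Y \Leftrightarrow n \in Z)$ of $Y$ is
$\Sigma^1_2$; let $L_{X,Y}$ be its family from (F2). The sentence ``$\nu$, and
$L_{X,Y}$ embeds, and $Y$ codes a linear order that embeds'' has a model on
some ordinal. Every such model satisfies $Y = Z$, so the least model is at
least $\gamma$.
\end{proof}

Completeness below refers to computable many-one reductions.

\begin{theorem}
\label{thm:degrees}
The problem whether a TRS is $\alpha$-orientable for some ordinal $\alpha$ is
$\Sigma^1_2$-complete. For each fixed infinite computable
$\alpha \neq \omega+1$, the problem whether a TRS is $\alpha$-orientable is
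$\Sigma^1_1$-complete. Both remain hard for TRSs whose dependency graphs have
no arcs.
\end{theorem}
\begin{proof}
By \cref{lem:define} and the L\"owenheim--Skolem theorem, the first problem
asks for a well-ordered model of $\varphi_\cR$ on a subset of $\bN$. This is
$\Sigma^1_2$. Given a $\Sigma^1_2$ set $U$, take $L_{n,X}$ from (F2) and let
$\varphi_n$ be ``$\nu$, and $L_{n,X}$ embeds''. Then $n \in U$ if and only if
$\varphi_n$ has a model on some ordinal. By \cref{thm:main} this is equivalent
to orientability of $\cR_{\varphi_n}$ on some ordinal.

The second problem asks for an expansion of a fixed computable copy of
$\alpha$ to a model of $\varphi_\cR$. This is $\Sigma^1_1$. Given a
$\Sigma^1_1$ set $U$, take $\psi$ from (F1) and let $\psi_n$ be
$\nu \land \psi(n,X)$. If $n \in U$ then $\psi_n$ has a model on $\omega$, and
otherwise it has a model on no ordinal. So $n \in U$ if and only if
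$\cR_{\psi_n}$ is $\alpha$-orientable.
\end{proof}

\begin{example}
The existence of a well-founded model of ZFC is a $\Sigma^1_2$ statement. Thus
one can write down a terminating TRS that a GWPO on an ordinal orients if and
only if ZFC has such a model.
\end{example}

For comparison, here is the situation for simple algebras. The argument
combines first-order logic with Dershowitz's use of Kruskal's
theorem~\cite{D82}, as in~\cite[Lemma~8]{EFR26}.

\begin{proposition}
\label{prop:wpo}
The problem whether a TRS is oriented by a WPO on some ordinal is in
$\Pi^0_1$. If such a WPO exists, then one exists on a computable ordinal.
\end{proposition}
\begin{proof}
Keep the function symbols in $\varphi_\cR$, and add that $\lhd$ is a linear
order, that the algebra is simple, and that $f^\sharp = f$ for all $f$. The
result is equivalent to a universal sentence. If it has any model, then the
subalgebra generated by one element is a model too. Name the elements of this
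subalgebra by terms in one variable. If $s$ is homeomorphically embedded in
$t$, then the value of $s$ is at most that of $t$. So descending sequences of
values give bad sequences of terms. By Kruskal's theorem the computable tree
of finite bad sequences is well-founded, and hence its rank is a computable
ordinal. The subalgebra is therefore well-ordered, with order type at most
that rank. In particular, orientability is equivalent to consistency of the
sentence, which is $\Pi^0_1$.
\end{proof}

Once the carrier is fixed to be $\bN$, however, simplicity no longer helps.

\begin{theorem}
\label{thm:omega}
Orientability by a WPO on $\bN$ and $\omega$-termination are both
$\Sigma^1_1$-complete.
\end{theorem}
\begin{proof}
Each problem asks for finitely many functions on $\bN$ with an arithmetical
property, so both are $\Sigma^1_1$. For hardness, let $\cS'_\varphi$ consist of
\eqref{c:dom}--\eqref{c:search} and the two clauses
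$N(x) \Rightarrow \m{s}(x) > x$ and $N(x) \Rightarrow x \lhd \m{s}(x)$. Put
$\cR'_\varphi = \cR(\cS'_\varphi)$.

Suppose that $\varphi$ has a model on $\omega$. Use it as $\cM$ in the proof of
\cref{lem:build}, with $\alpha = \omega$. This gives an $\omega$-model of
$\cS'_\varphi$, in which $\m{s}$ and all $\m{g}_i$ are strictly monotone. By
\cref{lem:strict}, $\cR'_\varphi$ is $\omega$-terminating. Strictly monotone
algebras on $\bN$ are simple, so $\omega$-termination implies orientability by
a WPO on $\bN$. That in turn implies $\omega$-orientability.

Suppose now that $\cR'_\varphi$ is $\omega$-orientable. By \cref{lem:sound},
$\cS'_\varphi$ has an $\omega$-model. The values $\num{n}$ increase strictly,
so they are unbounded in $\omega$. This replaces Step~1 in the proof of
\cref{lem:extract}, and Step~2 gives a model $\cM$ of $\varphi^*$ on $\bN$.
There $\lhd$ is a strict order with $n \lhd n+1$ for all $n$, so it is the
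usual order. Hence $\varphi$ has a model on $\omega$.

All four properties are thus equivalent. It remains to take for $\varphi$ the
sentences $\psi_n$ from the proof of \cref{thm:degrees}.
\end{proof}

\begin{corollary}
Some $\omega$-terminating TRS is not oriented by any GWPO on $\bN$ with
hyperarithmetical interpretations, and in particular by none with computable
ones.
\end{corollary}
\begin{proof}
Choose $U$ in $\Sigma^1_1$ but not in $\Pi^1_1$, and form the sentences
$\psi_n$. Let $H$ be the set of all $n$ such that $\cR'_{\psi_n}$ is oriented by
a GWPO on $\bN$ with hyperarithmetical interpretations. Then $H \subseteq U$,
and $H$ is $\Pi^1_1$ by (F4). Take $\cR'_{\psi_n}$ for any
$n \in U \setminus H$.
\end{proof}

\section{Derivation Lengths}
\label{sec:lengths}

We have seen trivially terminating TRSs that need enormous carriers. We now
show that the carrier $\bN$ already admits enormous derivation lengths. For
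WPOs on any carrier, derivation lengths are bounded by Hardy functions below
the small Veblen ordinal~\cite{W94}, since WPOs are simplification orders. So
one computable function eventually dominates all of them. Moser and
Schnabl~\cite{MS11} obtain multiply recursive bounds for a class of dependency
pair proofs, provided that the base techniques obey such bounds. For GWPOs on
$\bN$ no common computable bound exists.

\begin{theorem}
\label{thm:lengths}
For every computable $F \colon \bN \to \bN$ there is a TRS that is oriented by
a GWPO on $\bN$ with computable interpretations, and in which for each $n$ some
term of size $2n+5$ starts a derivation of length at least $F(n)$.
\end{theorem}
\begin{proof}
We use a nondeterministic machine with counters $0,\dots,k$. A transition
increments, decrements, or tests for zero a counter $i \geqslant 1$, or it
decrements counter $0$. A decrement is enabled only on a positive counter, and
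a test only on a zero counter. A \emph{run on $n$} is any finite sequence of
successively enabled transitions from the state $q_0$, with $n$ in counter $0$
and the other counters zero. Our machine moves some amount $n' \leqslant n$ from
counter $0$ to counter $1$, computes $F(n')$ deterministically, counts the
result down, and halts. Some run on $n$ has length at least $F(n)$. As there are
finitely many runs on each $n$, there is a computable weakly monotone $T$ such
that all of them are shorter than $T(n)$.

Each state $q$ becomes a symbol with arguments $(y,x,z,c_1,d_1,\dots,c_k,d_k)$.
Here $y$ counts the remaining steps, $x$ keeps the input, and $z$ is counter
$0$. A value $m$ of counter $i \geqslant 1$ is stored twice, as
$c_i = \m{s}^m(\m{0})$ and $d_i = \m{p}^m(\m{b}(x))$. This adapts the device of
keeping a sum of counters constant, known from lossy counter
machines~\cite{M03}. A transition from $q$ to $q'$ gives the appropriate one of
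the following rules, where the dots stand for unchanged distinct variables:
\begin{align*}
q(\m{p}(y),x,\dots,c_i,d_i,\dots)
  &\to q'(y,x,\dots,\m{s}(c_i),\m{p}(d_i),\dots) \\
q(\m{p}(y),x,\dots,\m{s}(c_i),\m{p}(d_i),\dots)
  &\to q'(y,x,\dots,c_i,d_i,\dots) \\
q(\m{p}(y),x,\dots,\m{0},\m{b}(x),\dots)
  &\to q'(y,x,\dots,\m{0},\m{b}(x),\dots) \\
q(\m{p}(y),x,\m{s}(z),\dots) &\to q'(y,x,z,\dots)
\end{align*}
We add an exit rule for each state $q$, and one loop rule:
\begin{align*}
q(\m{b}(x),x,\dots) &\to \m{s}(x) \\
\m{f}(\m{s}(x),y) &\to
\m{f}(q_0(\m{p}(y),x,x,\m{0},\m{b}(x),\dots,\m{0},\m{b}(x)),\m{p}(y))
\end{align*}
Let $t_j = \m{f}(\m{s}^{n+1}(\m{0}),\m{p}^j(\m{b}(\m{s}^n(\m{0}))))$. If there is
a run on $n$ of length $j+1$, then $t_j \to^+ t_{j+1}$ by the loop rule, $j+1$
transition rules, and an exit rule. So $t_0$, which has size $2n+5$, admits at
least $F(n)$ steps.

Interpret $\m{0}$, $\m{s}$, $\m{p}$, and $\m{b}$ as zero, successor, truncated
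predecessor, and $T$. Put $\m{f}_\cA(x,y) = 0$ and
$\m{f}^\sharp_\cA(x,y) = x+y$, and interpret the other marked symbols as $0$.
Call $q(y,x,z,c_1,d_1,\dots,c_k,d_k)$, with numbers as arguments, \emph{covered}
if some run on $x$ of length at least $y$ ends in $q$ with counter values
$m_0,\dots,m_k$ such that
\[
z \leqslant m_0, \qquad c_i \leqslant m_i, \qquad d_i \leqslant T(x) - m_i
\qquad (1 \leqslant i \leqslant k).
\]
Let $q_\cA$ return $x$ in the covered case and $x+1$ otherwise. This function is
computable. It is weakly monotone in $x$ because its value is $x$ or $x+1$, and
in the other arguments because being covered is closed downwards in them.

We check that every rule decreases weakly. Suppose that the left-hand side of a
transition rule is covered by some run. Then the transition is enabled at the end
of this run: the decrement rules give $c_i+1 \leqslant m_i$ and
$z+1 \leqslant m_0$, respectively, and the test rule gives
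$T(x) \leqslant T(x)-m_i$. The extended run covers the right-hand side. To see
this, use $a \leqslant \m{p}_\cA(a)+1$ for the argument $y$ and for $d_i$ in a
decrement. In an increment, $m_i+1$ is at most the length of the extended run, so
$T(x)-m_i-1 \geqslant 0$ and therefore $\m{p}_\cA(d_i) \leqslant T(x)-m_i-1$. The
left-hand side of an exit rule is never covered, as no run on $x$ has length
$T(x)$ or more. Both sides of the loop rule have the value $0$.

Let all states be equivalent in the precedence and above $\m{0}$, $\m{s}$,
$\m{p}$, and $\m{b}$. The exit rules are in $>_\spo$ by \cref{lem:basic}. The
transition rules are in $>_\spo$ by case~2b, using $\m{p}(y) >_\spo y$ and
\cref{lem:basic} for the arguments. For the loop rule $\ell \to r$, the value of
$\ell^\sharp$ is $x+y+1$. If $y > 0$, the value of $r^\sharp$ is at most
$(x+1)+(y-1)$. If $y = 0$, the empty run covers the $q_0$-term, and the value of
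$r^\sharp$ is $x$. Hence $\ell \sqsupset u$ for every non-variable subterm $u$ of
$r$, and \cref{lem:basic} applies once more.
\end{proof}

\section{Future Work}
\label{sec:future}

Without simplicity, the search for an ordinal algebra becomes as hard as the
search for a well-ordered model of an arbitrary sentence. We leave two matters
open.

\subparagraph*{Restricted rules.}
The rules of $\cR_\varphi$ repeat variables on their left-hand sides, and their
arities grow with $\varphi$. We do not know the least carriers of left-linear TRSs
or of string rewrite systems. Our encoding of disjunction has no evident unary
counterpart.

\subparagraph*{The carrier $\omega+1$.}
\Cref{lem:complete} needs two infinite values as soon as there is one. For this
reason \cref{thm:degrees} does not classify $(\omega+1)$-orientability, although
$\omega+1$ is a least carrier by \cref{ex:succ}. On this carrier $s >_\cA t$
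forces $t$ to take only finitely many values, so a different construction seems
necessary.

\end{document}
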